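# When Does BIC Identify a Deterministic Markov Chain?

Claude

*Autonomous unpublished manuscript*

Abstract—**Deterministic labeled Markov chains learned for model checking are often ranked by the Bayesian information criterion (BIC). We ask whether the best-scoring chain is eventually the true one, given independent traces of geometric length from a deterministic source. In contrast to Markov order estimation, the answer can be no. For a penalty of $c\log N$ per state, where $N$ is the data size, we bound the critical value of $c$ from both sides. The bounds coincide when labels determine which labels can follow, and every state with an uncertain future can reach a component containing two cycles. For sources with full support, BIC is consistent if the growth exponent of the prefix tree is below $1/2$. If the exponent is above $1/2$, the selected model grows with the same exponent as the prefix tree. The smallest constant that works for all sources and mean trace lengths is exactly twice that of BIC. We also give a penalty that is consistent for every deterministic source, needs no bound on model size, and has an optimal leading constant.**

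## I. Introduction

A system that can only be observed can still be model checked, by first learning a model from its traces. Mao et al. [1], [2] do this with deterministic labeled Markov chains (DLMCs). Their algorithm AALERGIA produces one candidate $A$ for each value of a tuning parameter. In [1], the candidates are ranked by

$$\log P_A(\text{data})-\tfrac12\,|A|\log N, \tag{1}$$

where $N$ is the number of observed symbols. We take $|A|$ to be the number of states, as in the tables of [1], and treat parameter counts separately.

The convergence theory in [1] concerns the algorithm with a fixed parameter. It leaves a question about the score: if one could maximize (1) over all DLMCs, would one recover the source?

The nearest known results suggest that one would. BIC [3] identifies the order of a Markov chain without any prior bound [4], and it identifies finite context trees [5], [6]. For Markov orders that are allowed to grow logarithmically, even a penalty of order $\log\log N$ suffices [7]. For general finite-state sources, consistent estimators based on code lengths are known [8], [9]. We know of no earlier result locating the penalty that is *necessary* for DLMCs.

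We show that this penalty depends on the source and on the length of the traces. A sample of $n$ traces has roughly $n^s$ distinct prefixes, for an explicit exponent $s<1$. Our contributions are the following.

- Uniformly over all DLMCs $A$, the log-likelihood gained by fitting noise is, to first order, at most $\log|A|$ per free parameter. If no bottom component of the source is a simple cycle, this is attained at every size $n^\sigma$ with $0<\sigma<s$ (Theorem 1).
- For penalties $c|A|\log N$ we bound the critical constant and the size of the selected model. The bounds on the constant match for a broad class of sources (Theorem 2).
- A penalty of $c\log|A|$ per parameter, plus a small charge per state, is consistent for every source when $c>1$. This fails when $c<1$ (Theorem 3).
- If only free parameters are charged, no constant multiple of BIC works for all mean trace lengths (Theorem 4).

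For example, on the fully observed ring protocol used as a benchmark in [1], the maximizer of (1) eventually has more than $n^{0.93}$ states. Our results concern exact maximizers. They do not contradict the consistency of AALERGIA, which scores very few candidates.

Section II fixes notation and Section III describes the models that defeat BIC. Section IV states the theorems, and Section V applies them. Appendix A discusses earlier work, and Appendix B contains the proofs.

## II. Preliminaries

### A. Chains and Samples

Let $\Sigma$ be an alphabet of $m\ge2$ labels. A *DLMC* is a finite Markov chain with a start state and a label on each state, such that distinct successors of a state have distinct labels. We write $f(A)$ for the number of positive transitions of $A$ minus $|A|$. This is its number of free parameters.

The *source* $M$ is a fixed DLMC with state set $Q$. We take it to be minimal: all states are reachable, and distinct states have distinct trace distributions. Let $\tau_q$ be the distribution of the next label at $q$.

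All candidates share the start label of $M$, and we omit this label from words. Thus $P_A(x)$ is the probability that the labels following it begin with $x$. A word $x$ is *possible* if $P_M(x)>0$. It then leads to a unique state $q(x)$.

The sample consists of independent traces $S_1,\dots,S_n$. Before each step, the observation stops with probability $p\in(0,1)$. With $r=1-p$, a trace has prefix $x$ with probability
$$w(x)=r^{|x|}P_M(x),$$
the *weight* of $x$. Weights of words read from other states are defined likewise. The data size is $N=\sum_i(1+|S_i|)$, so $\log N=\log n+O(1)$ almost surely.

*Eventually* means "with probability one, for all sufficiently large $n$". Constants may depend on $M$, $p$ and other fixed parameters.

### B. Scores

The *gain* of $A$ is
$$\Lambda_n(A)=\sum_{i=1}^n\log\frac{P_A(S_i)}{P_M(S_i)}.$$
Let $t_x$ count the traces that properly extend $x$, and let $\hat\theta_x$ be the empirical distribution of their next label. If $A$ has positive likelihood and predicts $\theta^A_x$ after $x$, then

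$$\Lambda_n(A)=\sum_x t_x\big[D(\hat\theta_x\|\tau_{q(x)})-D(\hat\theta_x\|\theta^A_x)\big], \tag{2}$$

where $D$ is relative entropy. We call $t_xD(\hat\theta_x\|\tau_{q(x)})$ the *surplus* of $x$.

Given a penalty, $\hat A_n$ denotes any maximizer of $\Lambda_n(A)-\mathrm{pen}_n(A)$ over all DLMCs. Our penalties are nonnegative and nondecreasing in $|A|$ and $f(A)$. The maximum is attained, because it suffices to consider the finitely many graphs whose states are all visited, with empirical probabilities.

Let $\hat M_n$ be the graph of $M$ with empirical probabilities. A penalty is *consistent* if eventually every maximizer is isomorphic to $\hat M_n$. The probabilities of all LTL formulas then converge, by the proof of [1, Theorem 2]. A penalty *overfits* if, for some $\gamma>0$, eventually every maximizer has at least $n^\gamma$ states.

### C. Growth Exponents

Let $C$ be a strongly connected component of $M$ that contains a cycle. Replace each positive transition probability $\tau$ inside $C$ by $(r\tau)^\sigma$. The resulting matrix has spectral radius one for a unique value $\sigma=s_C\in[0,1)$.

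We have $s_C>0$ exactly when $C$ is not a simple cycle, and then we call $C$ *branching*. Put
$$s(q)=\max\{s_C: q\text{ is reachable from }C\},\qquad s=\max_q s(q),$$
where $\max\emptyset=0$.

A state is *live* if it can reach a branching component. All states are live exactly when no bottom component is a simple cycle. A state is *final* if only one infinite trace starts from it, as for an absorbing state. A label is final if all states carrying it are final.

### D. Critical Constants

Let $\Gamma$ be a directed graph whose vertices $u$ have out-degrees $d(u)$ and exponents $s(u)$. Call a probability vector $\pi$ on the vertices *feasible* if
$$\pi_v\le\sum_{u\to v}\pi_u\quad\text{for all }v.$$
For $\sigma\in[0,1]$ define

$$c_\Gamma(\sigma)=\sigma\cdot\max_\pi\sum_u\pi_u\,(d(u)-1). \tag{3}$$

The maximum is over feasible $\pi$ supported on $\{u:s(u)\ge\sigma\}$. We take it to be $0$ if it is negative or if no such $\pi$ exists. This linear program measures how many spare edges per node a large tree can have.

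We use two graphs.

- $\Gamma_-$ is the graph of $M$ restricted to live states.
- $\Gamma_+$ has the non-final labels as vertices. It has an edge $a\to b$ if some state labeled $a$ has a successor labeled $b$. The exponent $s(a)$ is the largest $s(q)$ among states labeled $a$.

Write $c_-(\sigma)$ and $c_+(\sigma)$ for the corresponding functions (3), and $c_-$ and $c_+$ for their maxima over $\sigma$.

## III. Fitting Noise with Shared Subtrees

Giving a prefix its own state typically gains a constant and costs order $\log N$. This is why BIC seems safe. However, a large tree has many outgoing edges, and the penalty does not depend on where they point. If $n^\sigma$ small submodels are available, choosing the best target for one edge gains about $\sigma\log n$. The submodels are paid for only once.

A *tree at $q$* is a finite, nonempty, prefix-closed set $F$ of words possible from $q$. An *exit* is a word possible from $q$ that lies outside $F$ but has all its proper prefixes in $F$. An exit is live if it leads to a live state.

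Algorithm 1 implements the idea. It uses $M$, since its purpose is to exhibit a competitor to $M$. The integer $j$ and the word sets are specified in Appendix B.

**Algorithm 1** *Overfit*

Input: $M$, the sample, a tree $F$ at $q$, and numbers $\sigma,\epsilon>0$.
Output: A DLMC $A_n$.

1. Fix a prefix-free set $X$ of $\Theta(n^\sigma)$ words leading to $q$.
2. For each live state $u$, fix disjoint groups $Z_{u,1},\dots,Z_{u,j}$ of words possible from $u$. Each group has $\lfloor n^{(1-\epsilon/2)\sigma/j}\rfloor$ words, and their union is prefix-free.
3. For each $x\in X$, each live exit $y$ and each $i\le j$, mark one word $xyz$ with $z\in Z_{q(xy),i}$ whose surplus is at least $(1-\epsilon)(\sigma/j)\log n$.
4. Form the tree of all prefixes of marked words and of words in $XF$. Use empirical probabilities at marked words and those of $M$ elsewhere. Send transitions that leave the tree to the corresponding state in a copy of $M$.
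5. Among identical subtrees rooted at the words $xy$, keep a single copy.

*Proposition 1:* Let $0<\sigma<s(q)$. There are a constant $C_1$ and integers $H_n=\Theta(n^\sigma)$ with the following property. Let $F$ be any tree at $q$ with $e'$ exits, of which $e$ are live, and let $0<\epsilon<1$. Then eventually Algorithm 1 succeeds, and
$$|A_n|\le(|F|+C_1)H_n,\qquad f(A_n)\le(e'+C_1)H_n,$$
$$\Lambda_n(A_n)\ge(1-\epsilon)\,eH_n\,\sigma\log n .$$

## IV. Consistency Analysis

The first theorem shows that, when all states are live, no model fits noise substantially better than Algorithm 1.

*Theorem 1:* Let $0<\epsilon<1$.

(a) There is a constant $C$ such that eventually, for all DLMCs $A$,
$$\Lambda_n(A)\le(1+\epsilon)f(A)\log|A|+C|A|\log\log n .$$

(b) If all states are live and $0<\sigma<s$, then eventually there is a DLMC $A_n$ with $|A_n|=\Theta(n^\sigma)$, $f(A_n)=\Theta(n^\sigma)$ and
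$$\Lambda_n(A_n)\ge(1-\epsilon)f(A_n)\log|A_n|.$$

Our main theorem treats the family of scores that contains (1).

*Theorem 2:* Let $\mathrm{pen}_n(A)=c|A|\log N$ with $c>0$.

(a) If $c>c_+$, the penalty is consistent.

(b) If $c<c_-(\sigma)$, then almost surely $|\hat A_n|\ge n^{\sigma-o(1)}$. In particular, the penalty overfits if $c<c_-$.

(c) If $\sigma\in[0,1]$ and $c>c_+(\sigma')$ for all $\sigma'>\sigma$, then almost surely $|\hat A_n|\le n^{\sigma+o(1)}$.

(d) Suppose that states with the same label have the same set of successor labels, and that every state is live or final. Then $c_-(\sigma)=c_+(\sigma)$ for all $\sigma$.

The first hypothesis of (d) holds for every fully observed Markov chain. Both hold for sources with *full support*, meaning that every label can follow every state. With $m-1$ parameters per state, Schwarz's prescription is $c=(m-1)/2$.

*Corollary 1:* For the penalties of Theorem 2:

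(i) If $M$ has full support, the penalty is consistent for $c>(m-1)s$, while $|\hat A_n|=n^{s+o(1)}$ for $c<(m-1)s$. So BIC is consistent if $s<1/2$ and overfits if $s>1/2$.

(ii) The smallest $c$ that is consistent for all sources over $\Sigma$ and all $p$ is $m-1$.

(iii) For a given source, all $c>0$ are consistent if and only if it has no branching component.

Charging for parameters gives thresholds that need no assumption on the labeling.

*Theorem 3:* Let $c>0$, and let $h_n$ satisfy $h_n/\log\log n\to\infty$ and $h_n=o(\log n)$.

(a) The penalty $c\,f(A)\log N+|A|h_n$ is consistent if $c>s$.

(b) The penalty $c\,f(A)\log|A|+|A|h_n$ is consistent if $c>1$.

If all states are live, the first penalty overfits for $c<s$ and the second for $c<1$. These two statements also hold with $h_n=0$.

The penalty in (b) requires no knowledge of $M$ or $p$. On any fixed model it is asymptotically lighter than (1). The last theorem shows that the charge per state in (a) cannot be dropped.

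*Theorem 4:* Let $M$ be a fair coin. For every $c>0$, the penalty $c\,f(A)\log N$ overfits for all sufficiently small $p$.

## V. Examples

*Dice.* For a fair $m$-sided die, $s=\log m/\log(m/r)$. So BIC is consistent if $r<1/m$ and overfits if $r>1/m$. For a coin, BIC is exactly (1). It fails as soon as a trace contains more than one toss on average.

*Craps.* Consider the craps model of [1] with the value of the point observed. It has no branching component, so every $c>0$ is consistent.

*The ring protocol.* Consider Herman's protocol [10] with all bits observed and $p=0.05$, as in [1]. The stable configurations form a closed set, and each has two equally likely successors. A bottom component among them has exponent
$$s_1=\frac{\log2}{\log(2/0.95)}\approx0.931,$$
and $c_-(s_1)\ge s_1>1/2$. Hence, on every ring of odd size at least three, the maximizer of (1) eventually has more than $n^{0.93}$ states. By Theorem 3, the score also overfits if $|A|$ is replaced by $f(A)$.

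For three processes we can give the whole picture. Add a start state from which all eight configurations are possible. The two unstable configurations have eight successors each, and form a component with exponent $s_3=\log2/\log(8/0.95)\approx0.325$. Thus $c_\pm(\sigma)$ equals $7\sigma$ on $[0,s_3]$, equals $\sigma$ on $(s_3,s_1]$, and vanishes beyond $s_1$. Theorem 2 gives Table I.

TABLE I: SIZE OF THE SELECTED MODEL FOR THREE PROCESSES

| Penalty constant | Number of states |
|---|---|
| $0<c<s_1$ | $n^{s_1+o(1)}$ |
| $s_1<c<7s_3$ | $n^{s_3+o(1)}$ |
| $c>7s_3\approx2.277$ | $9$ (the true graph) |

## VI. Conclusion

BIC charges for the probabilities on the edges of a DLMC but not for their targets. A target can gain up to about $s\log n$ in likelihood, and for long traces this can exceed the BIC charge. Charging slightly more than $\log|A|$ per parameter, with a small charge per state, restores consistency.

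We have not settled the behavior exactly at the critical constants, or the critical constant of Theorem 2 outside the hypotheses of part (d). The results are asymptotic, and do not say at what sample size overfitting begins. We also make no claim about LTL probabilities in the overfitted maximizers.

## Appendix A: Earlier Work on Penalties

The consistency results [4]–[7] concern families with at most exponentially many structures of a given dimension. Deterministic automata with $k$ states number about $k^{(m-1)k}$, and their VC dimension is $(m-1+o(1))k\log_2k$ [11]. That result concerns freely chosen words with arbitrary labels. Our question is how much of this capacity can be used on a random sample, whose prefixes have very unequal frequencies.

In regression it is known that rich model families need an extra entropy term in the penalty, and that the selected dimension explodes below a minimal penalty [12], [13]. Theorem 2 establishes such a transition for DLMCs.

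Several of our tools are standard. The upper bound combines weights on model structures, as in minimum description length estimation [14], with Robbins's method of mixtures [15]. The lower bound uses Tunstall's stopping rule [16] and the sharing of identical subtrees, familiar from automata for finite languages [17]. Choosing one position from each of several groups is the idea of sparse superposition codes [18].

## Appendix B: Proofs

### A. The Upper Bound

*Lemma 1:* For each state $q$, almost surely at most $n^{s(q)+o(1)}$ distinct prefixes of the sample lead to $q$.

*Proof:* For $s(q)<\sigma\le1$ the series $\sum_{q(x)=q}w(x)^\sigma$ converges. The expected number of prefixes is therefore at most
$$\sum_{q(x)=q}\min(1,nw(x))\le n^\sigma\sum_{q(x)=q}w(x)^\sigma=O(n^\sigma).$$
Apply Markov's inequality and the Borel–Cantelli lemma along $n=2^i$, and use monotonicity in $n$. ∎

Suppose $A$ has positive likelihood. Its *core* consists of the start state and the states and transitions that the traces visit before their first final label. Let the core have $k$ states and $k+g$ transitions. Then $k\le|A|$ and $-1\le g\le\min(f(A),mk)$. By Lemma 1, $k\le n^{s+o(1)}$.

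*Lemma 2:* For every $\epsilon>0$ there is a constant $C$ such that eventually, for all $A$ with positive likelihood,
$$\Lambda_n(A)\le(1+\epsilon)\,g\log k+Ck\log\log n .$$

*Proof:* We first construct a prior for a single state $q$. Let $\tau=\tau_q$, and let $\Delta$ be the simplex of distributions on its support. Put
$$\Delta_i=(1-2^{-i})\tau+2^{-i}\Delta.$$
Let $\nu_q$ be the mixture of the uniform distributions on the $\Delta_i$, $i\ge0$, with weights $1/((i+1)(i+2))$.

Take label counts $(t_a)$ with total $t\ge1$ and empirical distribution $\hat\theta$. Put
$$\phi(\theta)=\sum_a t_a\log(\theta_a/\tau_a),\qquad \Phi=\phi(\hat\theta)=tD(\hat\theta\|\tau).$$
Let $i$ be the largest integer with $i\le\lceil\log_2t\rceil$ and $\hat\theta\in\Delta_i$. Then $t4^{-i}=O(\Phi+1)$. This is clear if $i=\lceil\log_2t\rceil$. Otherwise $\hat\theta\notin\Delta_{i+1}$, so $\hat\theta_a<(1-2^{-i-1})\tau_a$ for some $a$, and Pinsker's inequality applies.

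Every $\xi\in\Delta_{i+1}$ satisfies $\xi\ge\tau/2$ and lies within $O(2^{-i})$ of $\hat\theta$. Hence
$$D(\hat\theta\|\xi)\le\sum_a(\hat\theta_a-\xi_a)^2/\xi_a=O(4^{-i}).$$
It follows that $\phi(\xi)=\Phi-tD(\hat\theta\|\xi)\ge\Phi-C'(\Phi+1)$ for a constant $C'$.

Let $0<\zeta<1$. By concavity, $\phi\ge\Phi-\zeta C'(\Phi+1)$ on $(1-\zeta)\hat\theta+\zeta\Delta_{i+1}$. This subset of $\Delta_i$ has relative volume at least $(\zeta/2)^m$. Choosing $\zeta$ small gives

$$\Phi\le(1+\epsilon)\log\int e^{\phi}\,d\nu_q+O(\log\log(t+3)). \tag{4}$$

Now fix a deterministic labeled graph $G$ with a start vertex from which all vertices are reachable. For each vertex $u$ and each $q\in Q$, draw $\theta_{u,q}$ independently from $\nu_q$. Consider the process that tracks both $G$ and $M$, and draws its next label from $\theta_{u,q}$. Once $G$ has no edge for the drawn label, it continues as $M$.

Its likelihood ratio against $M$, averaged over the parameters, is a nonnegative martingale $Z_n^G$ of mean one. This martingale is the product over pairs $(u,q)$ of the integrals in (4).

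There are at most $3^{mk}k^{g+1}$ such graphs with $k$ vertices and $k+g$ edges, up to isomorphism. To describe one, search it breadth first. For each vertex and label, record whether the edge is absent, a tree edge or another edge. Then list the targets of the $g+1$ other edges.

Give each such graph the weight
$$\omega_G=2^{-k}(mk+1)^{-1}3^{-mk}k^{-g-1}.$$
The weights sum to at most one. So $\sum_G\omega_GZ_n^G$ is a nonnegative martingale, and is almost surely bounded. Thus eventually, for all $G$,
$$\log Z_n^G\le g\log k+O(k\log\log n).$$

Finally, let $G$ be the core of $A$. The steps taken at a pair $(u,q)$ contribute at most the corresponding $\Phi$ to $\Lambda_n(A)$. Steps after a final label contribute at most zero, since $M$ gives them probability one. Summing (4) over at most $k|Q|$ pairs, with $t\le N$, proves the lemma. ∎

Lemma 2 implies Theorem 1(a). It also gives, eventually and uniformly in $A$,

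$$\Lambda_n(A)\le O(k\log n). \tag{5}$$

We will use the following consequence. If eventually some DLMC has $\Lambda_n-\mathrm{pen}_n\ge n^\sigma$, then $\Lambda_n(\hat A_n)\ge n^\sigma$, and so

$$|\hat A_n|=\Omega(n^\sigma/\log n). \tag{6}$$

### B. Small Models

Say that $A$ *covers* $M$ if every possible word has positive probability in $A$, and possible words that lead to the same state of $A$ lead to the same state of $M$. In that case $|A|\ge|Q|$ and $f(A)\ge f(M)$.

*Lemma 3:* There is $\eta>0$ such that eventually every $A$ with $|A|\le\eta\log n$ and $\Lambda_n(A)\ge-\log^2n$ covers $M$.

*Proof:* Call a possible word *short* if its length is at most $2\eta|Q|\log n$. For small $\eta$, all short words have weight at least $n^{-(1-s)/3}$. There are polynomially many of them. By Chernoff bounds, eventually they all satisfy $t_x\ge n^{(1+s)/2}$, and $\hat\theta_x-\tau_{q(x)}\to0$ uniformly over them.

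Suppose $|A|\le\eta\log n$ and $A$ does not cover $M$. The product of the two graphs has at most $|A||Q|$ states. So if $A$ forbids a possible word, it forbids a short one, and $\Lambda_n(A)=-\infty$.

Otherwise, two possible words of length less than $|A||Q|$ reach one state of $A$ and two different states of $M$. By minimality, a common extension of length less than $|Q|^2$ leads to states of $M$ with different next-label distributions. The extended words are short, and $A$ makes the same prediction after both. By Pinsker's inequality, the negative terms of (2) have total magnitude $\Omega(n^{(1+s)/2})$.

The positive terms of (2) sum to the gain of the empirical prefix tree, made into a DLMC by self-loops at its leaves. By (5) and Lemma 1, this gain is at most $n^{s+o(1)}$. As $s<1$, we get $\Lambda_n(A)<-\log^2n$. ∎

For the penalties of Theorems 2 and 3, comparison with $M$ gives $\Lambda_n(\hat A_n)\ge-O(\log n)$. If also $|\hat A_n|\le|Q|$, then $\hat A_n$ covers $M$, and their states correspond bijectively. Among such chains, $\hat M_n$ uniquely maximizes the likelihood and has the least penalty. **To prove consistency it therefore suffices to show that eventually $|\hat A_n|\le|Q|$.**

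### C. The Construction

*Lemma 4:* Let $C$ be a branching component and $0<\sigma<s_C$. Suppose that $u$ can reach $C$ and that $C$ can reach $v$. There is $\alpha>\sigma$ such that, for all small $\eta>0$, some prefix-free set $X$ of words from $u$ to $v$ has these properties:

- $|X|=\Theta(\eta^{-\alpha})$;
- each word has weight $\Theta(\eta)$ and length $O(\log(1/\eta))$;
- the words have $O(|X|)$ distinct prefixes in total.

*Proof:* Fix a state in $C$ and consider its first-return words. They are prefix-free and have weights below one. The sum of $w^{s_C}$ over all loops at the state diverges, so its sum over first returns is at least one. Hence some finite set $R$ of first returns has $\sum_Rw^\sigma>1$. Then $|R|\ge2$, and $\sum_Rw^\alpha=1$ for some $\alpha>\sigma$.

Concatenate words of $R$ in all possible ways, stopping when the weight first falls below $\eta$. The resulting words have weights $\Theta(\eta)$ whose $\alpha$th powers sum to one, which gives their number. They are the leaves of a full $|R|$-ary tree, which bounds the number of prefixes. The length bound follows from $w(x)\le r^{|x|}$.

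Finally, prepend a fixed word from $u$ and append a fixed word to $v$. ∎

*Proof of Proposition 1:* Apply Lemma 4 from the start state to $q$, through a component with $s_C=s(q)$, taking $\eta=n^{-\sigma/\alpha}$. This gives $X$, and we put $H_n=|X|=\Theta(n^\sigma)$. Let $\delta=1-\sigma/\alpha>0$.

For each live $u$, apply Lemma 4 from $u$ to a state with at least two successors, taking $\eta=n^{-\delta}\log^2n$. For some fixed $\beta>0$ and all large $n$, each resulting set has at least $n^\beta$ words. Choose $j$ with $\sigma/j<\beta$, and take the groups $Z_{u,i}$ from these sets. Put $\gamma=(1-\epsilon)\sigma/j$.

*Claim 1:* Eventually step 3 succeeds.

The candidate words $xyz$ form a prefix-free set, and each has weight $\Theta(n^{-1}\log^2n)$. By Chernoff bounds, all their counts $t_{xyz}$ are $\Theta(\log^2n)$, except with probability summable in $n$. Condition on these counts. The next-label counts at different candidates are then independent multinomials.

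Consider one candidate, with count $t$ and true distribution $\tau$. Start from an integer count vector nearest to $t\tau$. Move one unit at a time until all units are on a single label. The surplus starts at $O(1)$, ends at $\Omega(\log^2n)$, and changes by $O(\log t)$ in each move. So some count vector has surplus in
$$[\gamma\log n,\ \gamma\log n+O(\log\log n)].$$

A count vector with surplus $\Phi$ has probability at least $(t+1)^{-m}e^{-\Phi}$ [19, Theorem 11.1.4]. Each candidate therefore qualifies with probability at least $n^{-\gamma-o(1)}$. A whole group fails with probability at most $\exp(-n^{\epsilon\sigma/(2j)-o(1)})$. A union bound and the Borel–Cantelli lemma prove the claim.

*Claim 2:* The subtrees kept in step 5 have $o(H_n)$ states in total.

A subtree is determined by the state $q(xy)$, its $j$ chosen words $z$, and their count vectors. There are $(\log n)^{O(1)}$ possible count vectors. So there are at most $n^{(1-\epsilon/2)\sigma+o(1)}$ different subtrees, each with $O(\log n)$ states. This proves the claim.

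The other states of $A_n$ are the $O(H_n)$ proper prefixes of $X$, the $H_n$ copies of $F$, and the copy of $M$. A copy of $F$ contributes $e'-1$ to $f(A_n)$, and every other state contributes at most $m-1$. This gives the two size bounds, with $C_1$ independent of $F$ and $\epsilon$.

Step 5 does not change the trace distribution. By (2), the gain is the sum of the surpluses of the $jeH_n$ marked words, which is at least $jeH_n\gamma\log n$. ∎

*Proof of Theorem 1(b):* Choose $q$ with $s(q)=s$. Since all states are live, there are trees at $q$ with arbitrarily many exits, all of them live. Apply Proposition 1 with $\epsilon/2$ in place of $\epsilon$. It gives $|A_n|=\Theta(n^\sigma)$ and
$$(e-1)H_n\le f(A_n)\le(e+C_1)H_n.$$
The claim follows by taking $e$ large compared with $C_1/\epsilon$. ∎

### D. The Thresholds

*Proof of Theorem 2:* Work on the event where Lemmas 1 and 2 hold, the latter for all rational $\epsilon$. Take any chains $A_n$ of positive likelihood, along a subsequence on which their core sizes satisfy $\log k/\log n\to\sigma$. We claim that

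$$\limsup\frac{\Lambda_n(A_n)}{k\log n}\le c_+(\sigma). \tag{7}$$

For $\sigma=0$ this follows directly from Lemma 2. For $\sigma>0$, let $k_a$ count the core states labeled $a$. Every core state except the start has a predecessor, and each state has at most one successor with a given label. Hence, in $\Gamma_+$,
$$k_b\le1+\sum_{a\to b}k_a,\qquad g\le\sum_ak_a(d(a)-1).$$
Lemma 1 gives $k_a\le n^{s(a)+o(1)}$. So every limit point of $(k_a/k)_a$ is feasible and supported on $\{a:s(a)\ge\sigma\}$. Lemma 2 now yields (7).

(a) Choose $c'\in(c_+,c)$. By (7) and compactness, eventually $\Lambda_n(A)\le c'|A|\log N$ for all $A$. So $M$ outscores every chain with more than $c|Q|/(c-c')$ states. Any other chain with $|A|>|Q|$ gains $O(\log\log n)$ by Lemma 2, and pays at least $c\log N$ more than $M$. Thus eventually $|\hat A_n|\le|Q|$.

(b) Let $\pi$ attain $c_-(\sigma)=\sigma\kappa$. Choose positive $\sigma'<\sigma$ and $\kappa'<\kappa$ with $\sigma'\kappa'>c$. Let $C_1$ serve in Proposition 1 for $\sigma'$ and all states in the support of $\pi$.

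Put $\lambda_v=\pi_v/\sum_{u\to v}\pi_u\in[0,1]$, with $0/0=0$. Grow a random tree $F$ in $\Gamma_-$ with at most $h$ levels. Draw its root from $\pi$, and keep each child leading to $v$ with probability $\lambda_v$. By induction, the expected number of nodes of type $v$ on each level is $\pi_v$.

The number of live exits is $e=1+\sum(d(u)-1)$, where the sum runs over the nodes of $F$. Therefore
$$\mathbb E\,[\,e-\kappa'|F|\,]=1+h(\kappa-\kappa').$$
For large $h$, some tree thus satisfies $e\ge\kappa'(|F|+C_1)$. For this tree, Proposition 1 gives
$$\Lambda_n(A_n)-\mathrm{pen}_n(A_n)\ge(|F|+C_1)H_n\big((1-\epsilon)\sigma'\kappa'\log n-c\log N\big).$$
For small $\epsilon$ this eventually exceeds $n^{\sigma'}$. Apply (6) and let $\sigma'$ increase to $\sigma$.

(c) Suppose $|\hat A_n|\ge n^{\sigma+\epsilon}$ along a subsequence. Comparison with $M$ gives
$$\Lambda_n(\hat A_n)\ge c(|\hat A_n|-|Q|)\log N.$$
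By (5), $k=\Omega(|\hat A_n|)$. Along a further subsequence, $\log k/\log n$ therefore tends to some $\sigma'>\sigma$. Then (7) gives $c\le c_+(\sigma')$, a contradiction.

(d) Under the hypotheses, the live states are exactly those with non-final labels. The labeling maps the outgoing edges of each vertex of $\Gamma_-$ bijectively to those of its image in $\Gamma_+$. So feasible vectors project to feasible vectors with the same objective value, and $c_-(\sigma)\le c_+(\sigma)$.

Conversely, let $\pi$ be feasible in $\Gamma_+$ and supported on labels with $s(a)\ge\sigma$. Define $\lambda_b$ from $\pi$ as in part (b). Consider the probability vectors on $\{q:s(q)\ge\sigma\}$ that project to $\pi$. They form a nonempty compact convex set.

The linear map $\mu\mapsto\mu'$ given by
$$\mu'_v=\lambda_{\mathrm{label}(v)}\sum_{u\to v}\mu_u$$
preserves this set, because $s(q)$ is nondecreasing along edges. It therefore has a fixed point there. This fixed point is feasible in $\Gamma_-$ and has the same objective value as $\pi$. ∎

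*Proof of Corollary 1:* The stationary distribution of any irreducible random walk on a component is feasible.

For (i), use a component with $s_C=s$. All states are live and all out-degrees equal $m$. So $c_\pm(\sigma)=(m-1)\sigma$ for $\sigma\le s$, and $c_\pm(\sigma)=0$ for $\sigma>s$.

For (ii), we always have $c_+\le(m-1)s<m-1$. For a fair die, $c_-=(m-1)s$ tends to $m-1$ as $p\to0$.

For (iii), a stationary distribution on a branching component shows that $c_->0$. If there is no such component, then $s=0$ and $c_+=0$. ∎

*Proof of Theorem 3:* (a) Since $k\le n^{s+o(1)}$ and $c>s$, Lemma 2 eventually gives
$$\Lambda_n(A)\le cf(A)\log N+C|A|\log\log n.$$
Comparing a maximizer with $M$, we obtain
$$|\hat A_n|(h_n-C\log\log n)\le\mathrm{pen}_n(M)=O(\log n).$$
So $|\hat A_n|=o(\log n)$. By Lemma 3, $\hat A_n$ covers $M$, and hence $f(\hat A_n)\ge f(M)$. A second comparison with $M$, using Theorem 1(a) and $\log|\hat A_n|\le\log\log n$, gives
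$$(|\hat A_n|-|Q|)h_n\le\Lambda_n(\hat A_n)\le O(|\hat A_n|\log\log n).$$
This forces $|\hat A_n|\le|Q|$ eventually.

(b) Theorem 1(a) and comparison with $M$ give
$$|\hat A_n|(h_n-C\log\log n)\le|Q|h_n+O(1),$$
with the same conclusion.

For the converses, take the chains of Theorem 1(b). Choose $\sigma$ and $\epsilon$ with $(1-\epsilon)\sigma>c$ in the first case, and with $1-\epsilon>c$ in the second. Since $|A_n|h_n=o(f(A_n)\log n)$, the gain exceeds the penalty by $\Omega(n^\sigma\log n)$. Apply (6). ∎

*Proof of Theorem 4:* Let $\ell=\lceil\frac23\log_2n\rceil$ and $H=2^\ell$, and fix an integer $B>9c+1$. Call a trace *long* if it has at least $(B+2)\ell$ symbols. Take $p$ so small that $nr^{(B+2)\ell}/H\ge n^{1/4}$ for large $n$. By Chernoff bounds, eventually each $y\in\{0,1\}^\ell$ begins at most $\sqrt n$ traces, of which at least $60$ are long.

We claim that eventually, for each $y$, one of these long traces shares its first $2\ell$ symbols with no other trace. Condition on all lengths and on the first $\ell$ symbols of every trace, and fix $60$ long traces beginning with $y$. Reveal the next $\ell$ symbols of the traces beginning with $y$, taking these $60$ last.

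If none of the $60$ is unique, at least $30$ of them repeat a block revealed earlier. Each does so with conditional probability at most $\sqrt n/H\le n^{-1/6}$. The failure probability is thus at most $2^{60}n^{-5}$, which is summable over $y$ and $n$. This proves the claim.

Write the beginning of the selected trace as $yz_yv_y$, with $|z_y|=\ell$ and $|v_y|=B\ell$. Build a DLMC $A$ from a copy of $M$ and three layers.

1. A binary tree with fair probabilities reads $y$.
2. Matching states, also with fair probabilities, check for $z_y$. Each records only its own label and the word still to be matched, so there are fewer than $4H$ of them. A mismatch leads to the copy of $M$.
3. A complete match leads to one of two prefix trees, according to the last label. These trees hold the corresponding words $v_y$, with empirical probabilities. After $B\ell$ symbols they lead to the copy of $M$.

The trees in the third layer have at most $H$ leaves in total, so $f(A)\le6H+2$. Only the $H$ selected traces enter that layer. Each word $v_y$ receives probability at least $1/H$ there, compared with $H^{-B}$ under $M$. Hence
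$$\Lambda_n(A)\ge(B-1)H\log H\ge\tfrac23(B-1)H\log n.$$
Since $\frac23(B-1)>6c$, the gain eventually exceeds the penalty by $n^{2/3}$. Apply (6). ∎
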